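# Acting in Place of a Model: How Many Parameters the Bayesian Control Rule Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian control rule selects actions by sampling an operation mode from a posterior distribution. This paper asks how many parameters the modes need in order to learn the optimal policy of every undiscounted Markov decision process with $S$ states, $K$ state-action pairs, positive transition probabilities and a unique optimal policy. The agents considered are regular: their likelihoods are definable in an o-minimal structure, and their priors give polynomial mass to small balls. The answer depends on who chooses the actions. An agent that watches a fixed randomized policy needs $KS-S^2/2+O(K)$ parameters, and this number is attained. The lower bound assumes neither convexity nor smoothness of the likelihood, and it does not require any value to be estimated correctly. In contrast, if the rule chooses the actions itself and every state has at least three actions, then $3K-1$ parameters suffice for almost sure convergence.

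## 1. Introduction

A controller can be much shorter to describe than the plant it controls. A route through a building takes one instruction per room, whereas the dynamics of a robot in that building take one probability per room, action and successor. A designer who faces an unknown plant would therefore like to infer the controller directly, without inferring the plant first.

Ortega and Braun (2010) proposed a Bayesian way of doing so. Their Bayesian control rule keeps a posterior over *operation modes*, each consisting of a hypothesis and a policy, and it follows a freshly sampled mode at every step. For Markov decision processes (MDPs), they let a mode be a table of Q-values together with an average reward, and scored it by a Gaussian likelihood. This takes $K+1$ parameters, while a full model takes $KS$. However, their convergence theorem requires a finite set of modes that contains the true hypothesis, and the Q-value agent meets neither requirement. Can *any* set of modes of roughly this size learn the optimal policy in all MDPs?

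This work shows that the question has two answers. The rule treats actions as interventions, so its posterior is the same function of the history no matter who issued them. Nevertheless, a regular agent that watches a fixed policy needs about as many parameters as a full model: up to $O(K)$, it can discard one symmetric $S\times S$ matrix and nothing more. An agent that acts, and has three actions in every state, needs only $O(K)$ parameters, because it can store a value function in the frequencies of its own rarely used actions.

Section 2 fixes the setting. Section 3 constructs the active agent. Section 4 gives the lower bound for passive agents and a construction that nearly meets it. Section 5 applies the results to Q-value agents. Section 6 discusses limitations and earlier work, and Section 7 concludes.

## 2. Preliminaries

All proofs are deferred to the appendix.

**Notation.** For a vector $f$, write $\operatorname{sp}(f)=\max f-\min f$. The vector $\mathbf 1$ has all entries equal to one, and $\delta_x$ is the unit vector at $x$.

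**Environments.** There are $S$ states, and state $x$ has $A_x\ge1$ actions. A state-action pair is written $e=(x,a)$, and $K=\sum_xA_x$. Playing $e$ yields a reward $r_e\in[0,1]$ and a next state drawn from $T(\cdot|e)$. Write $T_eV=\sum_{x'}T(x'|e)V(x')$. An MDP is *positive* if all its transition probabilities are positive. In that case the equation

$$\rho^*+V^*(x)=\max_a\,\{r_{x,a}+T_{x,a}V^*\}\tag{1}$$

determines the optimal average reward $\rho^*$, and it determines $V^*$ up to a constant. A stationary policy is optimal exactly when it uses only maximizing actions (Puterman, 1994, Chapter 8). If the optimal policy is unique, it is denoted by $\pi^*$.

**Agents.** An *agent* is a set of operation modes with a prior $P(dm)$. Mode $m$ has a policy $P(a|m,x)$ and a hypothesis $P(r,x'|m,e)$, which may be a density in $r$. After a history $h_t$ of $t$ transitions, the Bayesian control rule is

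$$P(a|x,h_t)=\int P(a|m,x)\,P(dm|h_t),\qquad P(dm|h_t)\propto P(dm)\prod_{\tau=1}^tP(r_\tau,x_\tau|m,x_{\tau-1},a_\tau).\tag{2}$$

No hypothesis is required to be true.

**Active and passive use.** The agent is *active* if the actions are drawn from (2). It is *passive* if they are drawn from a fixed *behavior policy* $\beta(a|x)>0$, in which case (2) is a recommendation. In both cases, the agent *converges* if $P(\pi^*(x)|x,h_t)\to1$ for all $x$.

**Regularity.** Counting parameters requires some regularity, since a space-filling curve turns any compact cube of parameters into a single parameter. Fix the rewards. The *score* of mode $m$ is the vector

$$\ell_m(e,x')=\ln P(r_e,x'|m,e)\in\mathbb R^{K\times S}.$$

Scores are assumed finite and uniformly bounded above. Let $\mathcal L$ be the support of the prior distribution of $\ell_m$. The agent is *regular* if two conditions hold:

1. $\mathcal L$ is definable in an o-minimal expansion of the real field.
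2. For every $\ell\in\mathcal L$ there is an $\alpha<\infty$ such that $P(\|\ell_m-\ell\|<\varepsilon)\ge\varepsilon^\alpha$ for all small $\varepsilon$.

The *dimension* of the agent is $d=\dim\mathcal L$.

The first condition covers priors of full support on families given by finite formulas in arithmetic operations, $\exp$, $\ln$, $\max$ and case distinctions (Wilkie, 1996). For these, $d$ is at most the number of real parameters. The second condition holds, for instance, if the score is a locally Lipschitz map with closed image and the prior has a positive continuous density on a convex set or a compact manifold. The policies need only be measurable in $m$.

## 3. Active Agents

### 3.1 Holding the target fixed

For a fixed $V$, the numbers $r_e+T_eV$ are expectations, and a Gaussian likelihood with $K$ parameters estimates them. The difficulty is that $V$ has to be estimated too. The likelihood then also favors those $V$ for which $V(x')$ is easy to predict, and this biases the result.

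The construction below ties $V$ to something that the likelihood holds much more firmly, namely the agent's own visit counts. The value of state $x$ is the logarithm of the count of its least played action. Exploring in $x$ therefore raises $V(x)$. By exploring mostly where the Bellman residual is largest, the agent solves (1) as a side effect of acting.

### 3.2 Construction

Fix a state $x^\circ$ and an ordering of the states and actions, and let $C=2K\exp(4)$.

> **Modes.** A mode is $m=(c,q,b)$, where $c$ is a positive probability vector on the $K$ pairs and $q,b\in[0,1]^K$. The prior is uniform. Put
> $$c_*=\min_ec_e,\qquad\lambda=1+\ln(1/c_*),\qquad u_m(x)=\min_ac_{x,a},$$
> $$V_m(x)=\ln\frac{u_m(x)}{c_*},\qquad Q_m=\lambda q,\qquad R_m(x)=\max_aQ_m(x,a)-V_m(x).$$
>
> **Hypothesis.** For $r\in[0,1]$,
> $$P(r,x'|m,e)=\frac{c_e}{S}\exp\Big\{-\frac{c_*}{K\lambda c_e}\Big[\Big(q_e-\frac{r+V_m(x')}{\lambda}\Big)^2+\big(b_e-1_{\{x'=x^\circ\}}\big)^2\Big]\Big\}.\tag{3}$$
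> The remaining probability is placed on rewards in $(1,2]$, which never occur.
>
> **Policy.** The first maximizer of $R_m$ is the *flagged* state. The mode is *confident* if $\min_eb_e>0$ and, in every state, the largest Q-value exceeds the second largest by more than $2\operatorname{sp}(R_m)/\min_eb_e$.
>
> In state $x$ the mode *explores*, that is, plays a uniformly random action, with probability $u_m(x)/(2C)$ if $x$ is flagged and $u_m(x)/(2C\sqrt\lambda)$ otherwise. When it does not explore, it plays the greedy action if it is confident, and the first action if it is not.

**Theorem 1.** *Suppose that $A_x\ge3$ for all $x$. The agent above is regular and has $3K-1$ parameters. Used actively, it converges almost surely in every positive MDP with a unique optimal policy, and its average reward tends to $\rho^*$ almost surely.*

### 3.3 Summary

The agent depends only on the state and action sets, and the rule (2) is applied without modification. The parameter $c$ reads the counts, $q$ performs one Bellman backup, and $b$ estimates a contraction constant. The confidence test ensures that, outside exploration, eventually only the first action and the optimal action are played. A third action is thus left free to serve as memory.

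## 4. Passive Agents

### 4.1 Flat directions

Under a behavior policy, the frequencies of the transitions converge to the *flow*

$$\nu(e,x')=w_e\,T(x'|e),\qquad w_{x,a}=\mu(x)\beta(a|x),$$

where $\mu$ is the stationary distribution. The best attainable log-likelihood per step is the convex function

$$G(\nu)=\max_{\ell\in\mathcal L}\,\langle\nu,\ell\rangle.\tag{4}$$

A set of scores of low dimension makes $G$ affine in many directions. The posterior cannot separate two generic MDPs that lie inside a segment on which $G$ is affine. Hence such segments must not cross the boundaries at which the optimal policy changes.

### 4.2 Ties

A boundary between two policies involves only $S+1$ pairs. It is the zero set of a determinant, and it forces about $S^2/2$ dimensions. To make all $K$ pairs count, the proof starts from an MDP in which all actions are tied. It then makes the pairs suboptimal one at a time, and shows that each such step forces $S-3$ further dimensions.

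**Theorem 2.** *Let $S\ge3$ and $K\ge S+1$. Fix rewards that depend only on the state and are different in different states. Consider an agent that is regular for these rewards and has dimension*

$$d<K(S-3)-\frac{S(S-1)}2+4.\tag{5}$$

*Then for almost every behavior policy there is a set of positive transition kernels, of positive Lebesgue measure and each with a unique optimal policy, on which the passive agent fails to converge, even in probability.*

The rewards may be known to the designer. The best-fitting mode need not be unique, and no rate of convergence is demanded.

### 4.3 A matching construction

The term $S(S-1)/2$ in (5) is real. The stationary distributions of all policies are determined by the weights $w$ and the column space of the matrix with rows $w_e(\delta_x-T(\cdot|e))$. A likelihood can extract the orthonormal factor in the polar decomposition of this matrix and ignore the symmetric factor.

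**Theorem 3.** *There is a regular agent with $K(S+1)-S(S-1)/2$ parameters that, used passively, converges almost surely for every positive behavior policy and every positive MDP with a unique optimal policy.*

### 4.4 Summary

The bounds of Theorems 2 and 3 differ by less than $4K$. With $A\ge2$ actions in every state, the least dimension of a regular passive agent that converges in all these MDPs is therefore

$$S^2\big(A-\tfrac12\big)+O(SA).$$

For $A\ge3$, an active agent needs fewer than $3SA$ parameters.

## 5. Examples

**Q-value agents.** For $S\ge5$ and $K\ge2S$, the right-hand side of (5) exceeds $K+1$. So no regular choice of likelihood and prior on the Q-values and the average reward yields a passive agent that always converges. In particular, changing the noise distribution in the likelihood of Ortega and Braun cannot achieve this. For $S\ge7$, Theorem 2 also applies to the agent of Theorem 1. That agent converges when it acts, and it fails on a set of positive measure when it watches.

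**Sizes.** The first column below has the size of the grid world used by Ortega and Braun.

| Number of parameters | $S=49$, $A=4$ | $S=100$, $A=3$ |
|---|---:|---:|
| Q-values and average reward | 197 | 301 |
| Active, sufficient (Theorem 1) | 587 | 899 |
| Passive, necessary (Theorem 2) | 7,844 | 24,154 |
| Passive, sufficient (Theorem 3) | 8,624 | 25,350 |
| Full model with rewards | 9,604 | 30,000 |

## 6. Discussion

### 6.1 Critical issues

- *What is counted.* The results concern the dimension of the set of modes. They do not bound the memory needed to compute the posterior.
- *Speed.* Theorem 1 is an existence result. Its hypotheses are deliberately misspecified, and its proof gives no useful finite-time guarantee.
- *Open cases.* It is not claimed that $3K-1$ is minimal, or that three actions are necessary. Theorem 2 says nothing about irregular agents or about an exceptional null set of behavior policies.
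- *Approximate inference.* The Gibbs sampler of Ortega and Braun freezes the maximum over Q-values within each update. It does not sample from (2) exactly, so Theorem 2 does not apply to it. The same holds for temporal-difference and minimax methods.

### 6.2 Relation to existing approaches

- *Posterior sampling.* The convergence results of Ortega and Braun (2010), Leike et al. (2016) and Kim (2017) assume that the true environment is among the hypotheses. Under misspecification, the posterior concentrates on best-fitting hypotheses (Berk, 1966). The feedback between actions and the best fit is studied by Esponda and Pouzo (2016), and for Thompson sampling by Dai, Chen and Qian (2026). Theorem 1 uses this feedback as a design tool.
- *Likelihoods for values.* The bias of the sampled squared Bellman residual is classical (Baird, 1995). Fellows et al. (2021) and van der Vaart et al. (2025) criticize the likelihoods used in model-free Bayesian learning. These works examine particular likelihoods, whereas Theorem 2 covers all regular ones.
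- *Elicitation.* The closest framework is elicitation complexity, which counts the parameters needed to obtain a statistic by minimizing an expected loss (Lambert et al., 2008; Frongillo and Kash, 2021). The convexity of level sets, which underlies Section 4.1, goes back to Osband (1985). The dimension bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) cover finite decision problems but require convex losses. Jia (2026) separates identification from elicitation for central moments. Here the target is a finite decision and the loss may be non-convex.
- *Borrowed techniques.* The active agent draws on frozen targets (Mnih et al., 2015), on updating the largest residual first (Moore and Atkeson, 1993), and on actions as external memory (Peshkin et al., 1999). Theorem 3 uses the extremal property of the polar factor (Fan and Hoffman, 1955). Lemma 9 adapts the splitting tensor of submanifold geometry. The fluctuation bound in Lemma 10 is of a kind familiar from singular learning theory (Watanabe, 2009).

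## 7. Conclusions

Within the class of regular agents, passive Bayesian inference of an optimal policy cannot be made model-free: its dimension is that of a full model, less one symmetric matrix, up to $O(K)$. Given three actions per state, the active Bayesian control rule converges with a number of parameters proportional to the size of a Q-table. The posterior update is identical in the two cases, and the saving comes entirely from the agent's influence on its data.

## Appendix A. Proofs

Symbols introduced in a subsection are local to it.

### A.1 Proof of Theorem 1

The score is a definable, locally Lipschitz function on a convex parameter set. Its image is closed, because $\ell_m(e,\cdot)\to-\infty$ as $c_e\to0$. So the agent is regular.

After $t$ steps, let $N_e$ be the number of plays of $e$ and $\hat T$ the empirical kernel. Put $N=1+\min_eN_e$ and $w_e=(N_e+1)/(t+K)$.

**Lemma 4.** *The posterior has the following properties.*

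1. *With probability at least $1-\exp(-N)$,*
$$1/C\le c_e/w_e\le C\quad\text{for all }e.\tag{6}$$
2. *Along histories with $N\to\infty$ and $N/t\to0$, for each $\xi>0$, the probability that $\max_e|\ln(c_e/w_e)|>\xi$ is exponentially small in $N$.*
3. *Let $N\ge2$ and condition on a $c$ satisfying (6). With probability at least $1-2K\exp\{-\xi^2N/(2KC^2\lambda^3)\}$,*
$$|Q_m(e)-r_e-\hat T_eV_m|\le\xi,\qquad|b_e-\hat T(x^\circ|e)|\le\xi\quad\text{for all }e.\tag{7}$$

*Proof.* Let $P_0$ be the law under which $c$ is Dirichlet with parameters $N_e+1$, and $q,b$ are independent and uniform. Both squares in (3) are at most one. So the posterior is proportional to $\exp(-J)\,dP_0$, where

$$0\le J\le\frac2{K\lambda}\sum_eN_e\frac{c_*}{c_e}.$$

Let $f$ be a least played pair. Representing $c$ by independent Gamma variables gives $\mathbf E_0[N_ec_f/c_e]\le N$. By Jensen's inequality, the normalizing constant is at least $\exp(-2N)$.

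The Chernoff bound for the Beta distribution bounds $P_0(c_e\le yw_e)$ for $y<1$, and $P_0(c_e\ge yw_e)$ for $y>1$, by

$$\exp\{-(t+K)\operatorname{kl}(w_e,yw_e)\}\le\exp\{-N(y-1-\ln y)\},\tag{8}$$

where $\operatorname{kl}$ is the binary relative entropy. For $y=C^{\pm1}$ one has $y-1-\ln y\ge3+\ln(2K)$. A union bound proves part 1.

In part 2, the event that all $c_e/w_e\in[\frac12,2]$ has $P_0$-probability tending to one. On it, $J\le8N/\lambda=o(N)$. The normalizing constant is thus $\exp(-o(N))$, and (8) gives the claim.

Given $c$, the coordinates of $q$ and $b$ are independent. Each has a density on $[0,1]$ proportional to $\exp\{-k_e(s-\bar s)^2\}$, where $\bar s\in[0,1]$ is the empirical mean of its target and

$$k_e=\frac{N_ec_*}{K\lambda c_e}\ge\frac N{2KC^2\lambda}.$$

Since $(s+y)^2\ge s^2+y^2$ for $s,y\ge0$, a deviation larger than $y$ has probability at most $\exp(-k_ey^2)$. Taking $y=\xi/\lambda$ proves part 3. ∎

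Let $\delta$ be the smallest transition probability, and let $\delta^\circ=\min_eT(x^\circ|e)$. Let $\Delta>0$ be the smallest gap in (1) between the optimal action and another action. Let $U_e(t)$ count the exploratory plays of $e$, and put $U_x=\sum_aU_{x,a}$.

Let $\mathcal F_t$ contain everything up to and including the action $a_t$, but not the resulting state $x_t$. All counts at time $t$ are $\mathcal F_t$-measurable. The posterior estimates below hold simultaneously for all $S$ possible values of $x_t$.

Lévy's extension of the Borel–Cantelli lemma will be used repeatedly. It states that a sum of adapted indicators is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise. All limits below hold almost surely, and $\alpha_1,\alpha_2,\alpha_3$ are positive constants.

*Step 1: all counts grow.* Under (6), $\lambda=O(\ln t)$. By Lemma 4, for each $e$ and $t\ge2$,

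$$\Pr(\text{step }t+1\text{ explores }e\mid\mathcal F_t)\ge\frac{\alpha_1N(t)}{t\sqrt{\ln t}}.$$

Let $\Lambda_t$ be the sum of the right-hand sides before time $t$. It diverges, so eventually $N(t)\ge\min_eU_e(t)\ge\Lambda_t/2$. Then $\Lambda_{t+1}\ge\Lambda_t\big(1+\alpha_1/(2t\sqrt{\ln t})\big)$, and therefore eventually

$$N(t)\ge\exp(\alpha_2\sqrt{\ln t}).\tag{9}$$

In particular, $\hat T\to T$ and $U_{x,a}/U_x\to1/A_x$.

Call a mode *accurate* if it satisfies (6), and (7) with $\xi=1/\ln t$. By (9), inaccurate modes eventually have posterior probability at most $t^{-2}$, so they are sampled only finitely often.

Write $E_m=V_m-V^*$ and $\sigma=\operatorname{sp}(E_m)$. There is a sequence $\xi_t\to0$ such that all accurate modes satisfy

$$|Q_m(e)-r_e-T_eV_m|\le\varepsilon:=\xi_t(1+\sigma),\qquad|\min_eb_e-\delta^\circ|\le\xi_t.\tag{10}$$

*Step 2: confident modes are right.* All rows of $T$ put mass at least $\delta^\circ$ on $x^\circ$. The Bellman operator therefore contracts the span by the factor $1-\delta^\circ$. For an accurate mode this gives $\operatorname{sp}(R_m)\ge\delta^\circ\sigma-2\varepsilon$. For large $t$, also $\min_eb_e\le\frac43\delta^\circ$, so the confidence threshold is at least $\frac32\sigma-3\varepsilon/\delta^\circ$.

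On the other hand, for $a\ne\pi^*(x)$,

$$Q_m(x,a)-Q_m(x,\pi^*(x))\le-\Delta+\sigma+2\varepsilon.\tag{11}$$

For large $t$ this is below the threshold, whatever the value of $\sigma$. So an accurate confident mode has greedy policy $\pi^*$.

*Step 3: the counts store the values.* In each state choose a pair $e_x$ whose action is neither the first nor the optimal one. By Step 2, $N_{e_x}=U_{e_x}+O(1)$. Hence

$$\min_aN_{x,a}\sim U_x/A_x.\tag{12}$$

The conditional probability of exploring $e_x$ is eventually at most $(N_{e_x}+1)/(2t)+t^{-2}$. The sum $\Lambda'_t$ of these conditional probabilities is asymptotic to $N_{e_x}$. So eventually $\Lambda'_{t+1}\le\Lambda'_t(1+3/(4t))$, which gives $N_{e_x}=O(t^{3/4})$.

It follows that $N/t\to0$, and that $\lambda\to\infty$ uniformly over accurate modes. Put $W_t(x)=\ln((U_x(t)+1)/A_x)$. By part 2 of Lemma 4, (9) and (12), for every fixed $\xi>0$ and all large $t$,

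$$P\big(m\text{ is accurate and }\operatorname{sp}(V_m-W_t)\le\xi\ \big|\ h_t\big)\ge1-2t^{-2}.\tag{13}$$

*Step 4: the stored values converge.* Define

$$g_t(x)=\frac{\Pr(\text{step }t+1\text{ explores in }x\mid\mathcal F_t)}{U_x(t)+1}.$$

If each probability is replaced by the indicator of its event, then $\sum_{s<t}g_s(x)$ becomes the harmonic number of $U_x(t)$. The difference between the two sums is a martingale with second moment at most $\sum_jj^{-2}$, so it converges. Thus there is a sequence $\tilde E_t$ with

$$\tilde E_{t+1}=\tilde E_t+g_t,\qquad\tilde E_t-(W_t-V^*)\to0.$$

Fix $\theta>0$. For large $t$, the following three facts hold.

(a) $0\le g_t(x)=O(1/t)$. Indeed, under (6) and (12), $u_m(x)$ is within constant factors of $(U_x+1)/t$.

(b) $\sum_xg_t(x)\ge\alpha_3/t$. To see this, let $P^x$ be the posterior if $x_t=x$. By (3), these $S$ posteriors are within a factor $\exp(4)$ of each other. Every mode flags some state, so

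$$\sum_xP^x\big(\text{(6) holds and }x\text{ is flagged}\big)\ge\tfrac12\exp(-4).$$

Each value of $x_t$ has conditional probability at least $\delta$, and (b) follows from the estimate of $u_m(x)$ in (a).

(c) If $\operatorname{sp}(\tilde E_t)\ge\theta$ and $\tilde E_t(x)\ge\max\tilde E_t-\delta\theta/4$, then $g_t(x)\le\alpha_3/(2St)$. To prove this, take an accurate mode. At a minimizer of $E_m$, equations (1) and (10) give $R_m\ge\rho^*-\varepsilon$. At any state $y$ they give

$$R_m(y)\le\rho^*+\max E_m-\delta\sigma-E_m(y)+\varepsilon.$$

So the flagged state $y$ satisfies $\max E_m-E_m(y)\ge\delta\sigma-2\varepsilon$. Now apply (13) with $\xi=\delta\theta/8$. For the modes in that event, $\delta\sigma-2\varepsilon\ge\delta\theta/2$ once $t$ is large, whereas $\max E_m-E_m(x)\le3\delta\theta/8$. These modes do not flag $x$. Since $\lambda\to\infty$, it follows that $g_t(x)=o(1/t)$.

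Consider $\Phi_t=\sum_x(\max\tilde E_t-\tilde E_t(x))$. If $\Phi_t\ge S\theta$, then $\operatorname{sp}(\tilde E_t)\ge\theta$. By (a) and (c), the maximum of $\tilde E_t$ then rises by at most $\alpha_3/(2St)$. By (b), $\Phi_t$ falls by at least $\alpha_3/(2t)$. The harmonic series diverges and the increments of $\Phi_t$ tend to zero, so $\limsup\Phi_t\le S\theta$. As $\theta$ is arbitrary, $\operatorname{sp}(W_t-V^*)\to0$.

*Step 5: conclusion.* By (13), the posterior concentrates on accurate modes with arbitrarily small $\sigma$. These have $\operatorname{sp}(R_m)\le2\sigma+2\varepsilon$, so by (11) they are confident and greedy for $\pi^*$. Their exploration probabilities are $O(t^{-1/4})$. Hence $P(\pi^*(x)|x,h_t)\to1$.

The fraction of suboptimal actions therefore vanishes. Summing (1) along the trajectory and applying the martingale law of large numbers shows that the average reward tends to $\rho^*$. ∎

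### A.2 Proof of Theorem 2

The following facts about definable sets are used (van den Dries, 1998; van den Dries and Miller, 1996).

- A definable family of nonempty sets has a definable selection.
- A definable map on a smooth definable manifold is $C^3$ on a dense open definable subset, whose complement is null.
- Definable maps do not increase dimension, and a definable null subset of $\mathbb R^k$ has dimension below $k$.
- A definable one-parameter family of sets of dimension below $k$ has a graph of dimension at most $k$.
- For nonempty definable $D$, $\dim(\overline D\setminus D)<\dim D$. Every point of $\overline D$ is the limit of a definable curve in $D$.

A continuous matrix-valued function has constant rank on some open subset of any nonempty open set. Passing to such a subset is called *shrinking*. It can be done while preserving lower bounds on ranks, since these are open conditions.

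**Coordinates.** Fix $\beta$ and a positive distribution $\mu$, and hence $w$. The *slice* consists of the positive kernels with stationary distribution $\mu$ under $\beta$. Put $n=S-1$ and identify $\mathbf 1^\perp\subset\mathbb R^S$ with $\mathbb R^n$. For $X\in\mathbb R^{K\times n}$ with rows $X_e$, define

$$T_X(\cdot|x,a)=\delta_x-X_{x,a}+\sum_fw_fX_f.$$

The set $\Omega=\{X:T_X>0\}$ is open and convex, and $X\mapsto T_X$ maps it affinely onto the slice. Let $\nu(X)$ be the flow of $T_X$.

After the common term $\sum_fw_fX_f\cdot V$ is absorbed into $\rho$, equation (1) reads

$$\min_a\,\{X_{x,a}\cdot V+\rho-r_{x,a}\}=0\quad\text{for all }x.\tag{14}$$

Here $V\ne0$, because the rewards are not constant. A deterministic policy is identified with its set of $S$ rows. For any such policy $\pi$, the vectors $(X_e,1)$, $e\in\pi$, are linearly independent, because its chain is irreducible.

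**Tie manifolds.** Let $I$ be a set of rows that meets every state. Let $\Sigma_I$ be the set of $X\in\Omega$ for which the expression in braces in (14) vanishes exactly on $I$.

Choose a policy $\pi\subset I$, and let $(V^\pi,\rho^\pi)$ solve the equations of its rows. Define the *gaps*

$$\gamma_e(X)=X_e\cdot V^\pi+\rho^\pi-r_e,\qquad e\in I\setminus\pi.$$

The map $\gamma$ is a submersion, since $V^\pi\ne0$, and locally $\Sigma_I=\{\gamma=0\}$. So $\Sigma_I$ is a smooth definable manifold of codimension $|I|-S$. In particular, almost every $X$ has a unique optimal policy.

A matrix $Z$ is tangent to $\Sigma_I$ exactly when

$$Z_e\cdot V+X_e\cdot\dot V+\dot\rho=0\quad(e\in I)\tag{15}$$

for some $(\dot V,\dot\rho)$. This pair is determined by $Z$, and every pair occurs.

For tangent $Z$, put $\kappa(Z)=\frac12d^2\gamma(Z,Z)$. For $e\in I\setminus\pi$, let $\omega_e\in\mathbb R^K$ be supported on $\pi\cup\{e\}$, have entry one at $e$, and satisfy $\omega_e^\top X=0$ and $\omega_e^\top\mathbf 1=0$. Differentiating $XV^\pi+\rho^\pi\mathbf 1-r$ twice along $Z$ and multiplying by $\omega_e^\top$ gives

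$$\kappa_e(Z)=\omega_e^\top Z\,\dot V(Z).\tag{16}$$

**Subgradients.** The maximum in (4) is attained, because $\nu>0$ and $\mathcal L$ is closed and bounded above. Let $g(X)=G(\nu(X))$. Select a maximizer $\ell(X)$ definably, and let $p(X)$ be the gradient of the affine function $X'\mapsto\langle\nu(X'),\ell(X)\rangle$. Then $p(X)$ is a subgradient of $g$ at $X$, and $\dim p(\Omega)\le d$.

Call $X\in\Sigma_I$ *smooth* if $p|_{\Sigma_I}$ is $C^3$ near $X$. At such a point, $dp$ denotes the derivative along $\Sigma_I$. Its rank is at most $d$. The form

$$H(Z,Z')=\langle dp\,Z,Z'\rangle$$

on the tangent space is symmetric, because $\langle p,dX\rangle=dg$ is closed. It is positive semidefinite, because subgradients are monotone.

A smooth point of $\Sigma_I$, with $|I|>S$, is a *crossing* if $dp$ has constant rank near it and the restriction of $\kappa$ to $\ker dp$ has a zero at which it is a submersion. Lemmas 6 to 9 show that (5) forces a crossing. Lemmas 5 and 10 show that a crossing prevents convergence.

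**Lemma 5.** *A crossing $X_0$ has a neighborhood in $\Omega$ with a $C^1$ foliation whose leaves are relatively open convex sets. On each leaf, $g$ is affine and $\gamma$ is a submersion.*

*Proof.* By the constant rank theorem, there is a $C^3$ chart $\varphi(z_1,z_2)$ of $\Sigma_I$, centered at $X_0$, in which $p=\bar p(z_1)$ with $\bar p$ injective. For $\zeta$ in the $z_2$-directions, put

$$M_\tau(z,\zeta)=\tfrac12\big(\varphi(z+\tau\zeta)+\varphi(z-\tau\zeta)\big).$$

The vector $\bar p(z_1)$ is a subgradient at both endpoints, hence also at the midpoint $M_\tau$.

Let $\zeta_0$ correspond to the zero in the definition of a crossing. Restrict $\zeta$ to an affine space through $\zeta_0$ on which $\kappa$ has an invertible derivative at $\zeta_0$. Let $\varpi$ be a smooth local retraction onto $\Sigma_I$, so that $(\varpi,\gamma)$ is a chart of $\Omega$. By Taylor's formula with integral remainder,

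$$(z,\zeta,\tau)\mapsto\big(\varpi(M_\tau),\,-\gamma(M_\tau)/\tau^2\big)$$

extends to a $C^1$ map that equals $(\varphi(z),\kappa(d\varphi_z\zeta))$ at $\tau=0$. At $(0,\zeta_0,0)$, its value is $(X_0,0)$ and its derivative in $(z,\zeta)$ is block triangular and invertible.

By the implicit function theorem, for a small fixed $\tau>0$, the map $M_\tau$ makes $(z_1,z_2,\zeta)$ into $C^1$ coordinates on a ball around $X_0$, with $\partial\gamma/\partial\zeta$ invertible. On this ball $g$ has a continuous selection of subgradients. So it is differentiable, with gradient $\bar p(z_1)$.

The leaves $\{z_1=\text{const}\}$ are thus the level sets of $\nabla g$ in the ball. They are convex, and $g$ is affine on them. A convex submanifold without boundary is relatively open. ∎

The next lemma removes directions in which $\Sigma_I$ is a cylinder.

**Lemma 6.** *Suppose that near a smooth point $\Sigma_I=\Sigma'+\mathcal E$, where $\mathcal E$ is a linear space and $\Sigma'\subset\mathcal E^\perp$. Suppose also that $H|_{\mathcal E}$ has constant rank $k$. Then locally there are a $C^3$ lift of $\Sigma'$ into $\Sigma_I$, with derivative $Z\mapsto\hat Z\in Z+\mathcal E$, and a $C^3$ map $p':\Sigma'\to\mathcal E^\perp$, such that $dp\,\hat Z=dp'Z$.*

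*The form $H'(Z,Z')=\langle dp'Z,Z'\rangle$ is symmetric and positive semidefinite. For every space $\mathcal D$ of vectors tangent to $\Sigma'$,*

$$\operatorname{rank}H|_{\mathcal E+\mathcal D}=k+\operatorname{rank}H'|_{\mathcal D},\qquad\operatorname{rank}dp\ge k+\operatorname{rank}dp'.$$

*Proof.* Choose a $k$-dimensional $\mathcal J\subset\mathcal E$ on which $H$ is definite. By the implicit function theorem, $\Sigma'$ can be lifted through the given point, moving only along $\mathcal J$, so that the $\mathcal J$-component of $p$ stays constant. Let $p'$ be the $\mathcal E^\perp$-component of $p$ on the lift.

Then $H(\hat Z,\mathcal J)=0$. The space $\mathcal E$ is spanned by $\mathcal J$ and by null vectors of the semidefinite form $H$, so $H(\hat Z,\mathcal E)=0$. This gives $dp\,\hat Z=dp'Z$ and $H'(Z,Z')=H(\hat Z,\hat Z')$. The rank formulas follow, since $dp(\mathcal E)$ has a $k$-dimensional projection on $\mathcal E$. ∎

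Let $\mathcal E_I$ be the space of matrices supported on the rows outside $I$. A row of $I$ is *forced* if it is the only row of its state in $I$, and *removable* otherwise. Write $e\otimes y$ for the matrix whose only nonzero row is $y$, in position $e$. Put $\mathcal F_e=\{e\otimes y:y\perp V\}$, which has dimension $S-2$.

**Lemma 7.** *Let $|I|>S$, and suppose that $\operatorname{rank}H|_{\mathcal E_I}\ge k$ at some smooth point. If $\Sigma_I$ has no crossing, then there are a smooth point and a removable row $e$ with*

$$\operatorname{rank}H|_{\mathcal E_I+\mathcal F_e}\ge k+S-3.$$

*Proof.* Shrink so that $dp$ and $H|_{\mathcal E_I}$ have constant rank. Apply Lemma 6 with $\mathcal E=\mathcal E_I$, and drop the primes. Matrices now have rows in $I$ only. Let $p_e$ be row $e$ of $p$, let $\mathcal P_e$ be the image of $dp_e$, and put

$$\mathcal Y_e=\{y\perp V:\ H(e\otimes y,e\otimes y)=0\}.$$

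Shrink so that $\mathcal Y_e$, $\mathcal P_e$ and $\mathcal P_e+\mathbb RV$ have constant dimensions. It suffices to find a removable $e$ with $\dim\mathcal Y_e\le1$. Suppose instead that $\dim\mathcal Y_e\ge2$ for all removable $e$. A crossing will be constructed.

Since $H$ is symmetric and semidefinite,

$$\mathcal Y_e^\perp=dp_e(\mathcal F_e)+\mathbb RV=\mathcal P_e+\mathbb RV.\tag{17}$$

Also, $\mathcal P_e$ is the tangent space of the local image of $p_e$. So it is constant along the local fibers of $p_e$.

*(i) For removable $e$, $V\notin\mathcal P_e$.* Suppose otherwise. Then $V$ stays in the fixed space $\mathcal P_e$ along a fiber of $p_e$. Thus $\dot V(Z)\in\mathcal P_e$ for all $Z\in\ker dp_e+\mathcal F_e$. By (17), this space of tangent vectors has codimension at most one. As $\dot V$ is onto, $\mathcal P_e$ has codimension at most one. This contradicts $\dim\mathcal Y_e\ge2$.

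By (17), it follows that $dp_e(\mathcal F_e)=\mathcal P_e$.

Next, define

$$\mathcal Q=\{(q,s):\ X_f\cdot q+s=0\text{ for all forced }f\}.$$

There are at most $S-1$ forced rows, and their equations are independent. Some $(q,s)\in\mathcal Q$ has $q\notin\mathbb RV$. Otherwise $\mathcal Q$ would be a line spanned by some $(V,s)$. There would then be $S-1\ge2$ forced rows with equal rewards, which is excluded.

*(ii) For removable $e$, on a dense open set, $y\cdot q\ne0$ for some $y\in\mathcal Y_e$ and $(q,s)\in\mathcal Q$.* The condition is open. Suppose that it fails on an open set. At a point of that set, fix $y\in\mathcal Y_e$, fix $(q,s)\in\mathcal Q$ with $q\notin\mathbb RV$, and let $\dot q\in\mathbb R^n$ be arbitrary.

For each forced $f$, choose $Z_f\perp V$ with $Z_f\cdot q=-X_f\cdot\dot q$. Set the remaining rows to zero, except for a row $Z_e\perp V$ chosen so that $dp_eZ=0$. This is possible by (i). On the affine space where $(V,\rho)$ is constant, $p_e$ has constant rank, again by (i). So there is a curve with velocity $Z$ along which $V$, $\rho$ and $p_e$ are constant. By (17), $\mathcal Y_e$ is constant along it too.

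The choice of the $Z_f$ allows $(q,s)$ to be continued in $\mathcal Q$ along this curve with derivative $(\dot q,0)$. Differentiating $y\cdot q=0$ gives $y\cdot\dot q=0$. Hence $\mathcal Y_e=0$, a contradiction.

*(iii) Let $\mathcal F=\sum_{e\in I}\mathcal F_e$. If $H(Z,\mathcal F)=0$ and $(\dot V,\dot\rho)(Z)\in\mathcal Q$, then $dp\,Z=0$.* The first condition says that $dp_eZ=a_eV$ for some scalars $a_e$. By (i), $a_e=0$ on removable rows. Therefore

$$H(Z,Z')=\sum_{f\text{ forced}}a_f\,Z'_f\cdot V.$$

By (15), $Z_f\cdot V=0$ on forced rows. So $H(Z,Z)=0$, and hence $H(Z,\cdot)=0$. By (15) and independence, the numbers $Z'_f\cdot V$ can be prescribed freely. So all $a_f$ vanish.

Now take a point at which (ii) holds for all $e\in I\setminus\pi$. These rows are removable. A vector space is not a finite union of proper subspaces, so there are a single $(q,s)\in\mathcal Q$ and vectors $y_e\in\mathcal Y_e$ with $y_e\cdot q\ne0$ for all these $e$.

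Choose a tangent vector $Z_0$ with $(\dot V,\dot\rho)=(q,s)$. Since $H$ is semidefinite, adding an element of $\mathcal F$ achieves $H(Z_0,\mathcal F)=0$. By (iii), $Z_0$ and all the $e\otimes y_e$ lie in $\ker dp$. By (16),

$$\kappa_e\Big(Z_0+\sum_{f\in I\setminus\pi}t_f\,f\otimes y_f\Big)=\kappa_e(Z_0)+t_e\,y_e\cdot q.$$

This is an invertible affine function of $(t_f)$. So $\kappa|_{\ker dp}$ has a zero at which it is a submersion. The lift of Lemma 6 preserves $\kappa$ and maps this kernel into the original one. The lifted point is a crossing. ∎

**Lemma 8.** *Let $e\in I$ be removable and $I'=I\setminus\{e\}$. If $\operatorname{rank}H|_{\mathcal E_I+\mathcal F_e}\ge k$ at a smooth point $X_0\in\Sigma_I$, then $\operatorname{rank}H|_{\mathcal E_{I'}}\ge k$ at some smooth point of $\Sigma_{I'}$.*

*Proof.* Choose a $k$-dimensional $\mathcal J\subset\mathcal E_I+\mathcal F_e\subset\mathcal E_{I'}$ on which $H$ is definite. Let $B$ be a small open ball around zero in $\mathcal J$. Then $X_0+\overline B$ consists of smooth points of $\Sigma_I$ with the same $(V,\rho)$. The gradients of $y\mapsto g(X_0+y)$, for $y\in B$, fill an open set $\Gamma_0\subset\mathcal J$.

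Let $\mathcal U$ be the set of $X$ with $X+\overline B\subset\Sigma_{I'}$. It is open in $\Sigma_{I'}$, and it contains $X_0+\varepsilon\,e\otimes V$ for small $\varepsilon>0$. This already settles the case $k=0$.

Let $\mathcal U'$ consist of those $X\in\mathcal U$ for which $X+y$ is smooth for a dense set of $y\in B$. This set is definable. It is dense in $\mathcal U$ by Baire's theorem, applied to a countable dense set of translations $y$. So there is a definable curve $X_\varepsilon\in\mathcal U'$ that tends to $X_0$.

Let $\Gamma_\varepsilon$ be the set of $\mathcal J$-components of $p$ at the smooth points of $X_\varepsilon+B$. If the conclusion fails, then $\Gamma_\varepsilon$ is null by Sard's theorem. The definable set $D=\{(v,\varepsilon):\varepsilon>0,\ v\in\Gamma_\varepsilon\}$ then has dimension at most $k$.

Subgradients of $g$ are locally bounded, and their limits are subgradients. Every subgradient at $X_0+y$ has the same $\mathcal J$-component. Hence $\Gamma_0\times\{0\}\subset\overline D\setminus D$. This set has dimension $k$, a contradiction. ∎

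**Lemma 9.** *Let $|I|=S+1$, and suppose that $\operatorname{rank}H|_{\mathcal E_I}\ge k$ at some smooth point. If $\Sigma_I$ has no crossing, then $d\ge k+n(n-1)/2$.*

*Proof.* Write $X_I$ and $r_I$ for the restrictions to the rows in $I$. Let $\Pi:\mathbb R^I\to\mathbb R^n$ have orthonormal rows and kernel spanned by $\mathbf 1$ and $r_I$. The matrix $(X_I,\mathbf 1)$ has full column rank. So $\Sigma_I$ is locally the set on which the square matrix $W=\Pi X_I$ has rank $n-1$.

Shrink so that $dp$ has constant rank and Lemma 6 applies with $\mathcal E=\{Z:\Pi Z_I=0\}\supset\mathcal E_I$. Drop the primes. It remains to show that $\operatorname{rank}dp\ge n(n-1)/2$ somewhere on the resulting piece of the hypersurface $\det W=0$.

Let $u,v$ be unit left and right null vectors of $W$, and let $W^+$ be its pseudoinverse. Tangent vectors satisfy $u^\top Zv=0$. Put

$$a=Z^\top u\in v^\perp,\qquad b=Zv\in u^\perp.$$

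Then $\dot v=-W^+b$ and $\dot u=-(W^+)^\top a$. The form $\kappa$ is a nonzero multiple of the second fundamental form, hence of $a^\top W^+b$. Its radical is $\mathcal R=\{a=b=0\}$, and its signature is $(n-1,n-1)$.

An indefinite quadratic form has a nonsingular zero. As there is no crossing, $\kappa$ is semidefinite on $\mathcal B=\ker dp$. Therefore

$$\dim\mathcal B\le\dim(\mathcal B\cap\mathcal R)+n-1.\tag{18}$$

Shrink so that $\mathcal B\cap\mathcal R$ has constant dimension. Extend any one of its elements to a $C^1$ section $Y$, and let $\Theta=dY$. Differentiating $Yv=0$ and $Y^\top u=0$ shows that $\Theta$ preserves the tangent space, and that modulo $\mathcal R$ it acts by

$$(a,b)\mapsto\big((W^+Y)^\top a,\ YW^+b\big).\tag{19}$$

In local coordinates, $\langle\partial_ip,Y\rangle=0$ by the symmetry of $H$. Differentiating this identity shows that $\langle\partial_ip,\partial_jY\rangle$ is symmetric in $i,j$. So $\Theta$ is self-adjoint for $H$, and its spectrum modulo $\ker H$ is real. The real invariant subspace $\mathcal N$ belonging to its non-real eigenvalues thus lies in $\ker H$.

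Suppose that $YW^+$ has a non-real eigenvalue on $u^\perp$. The two maps in (19) are adjoint under the perfect pairing $a^\top W^+b$. Their non-real spectral subspaces are therefore perfectly paired, and each has dimension at least two. The space $\mathcal N$ maps onto their product. So $\ker H$ contains a plane on which $\kappa$ is positive definite and a plane on which it is negative definite.

But $dp$ maps $\ker H$ into the normal line, so $\mathcal B$ has codimension at most one in $\ker H$. Then $\kappa$ is indefinite on $\mathcal B$, a contradiction.

Hence $Y\mapsto YW^+$ embeds $\mathcal B\cap\mathcal R$ as a space of endomorphisms of $u^\perp$ with real spectra. Such a space contains no nonzero skew-symmetric map, so its dimension is at most $n(n-1)/2$. By (18),

$$\operatorname{rank}dp\ge(n^2-1)-\frac{n(n-1)}2-(n-1)=\frac{n(n-1)}2.\qquad∎$$

The flows of all pairs $(\beta,T)$ form an open subset of the affine space $\mathcal V$ of arrays that have total mass one and equal inflow and outflow at each state. Call a flow *good* if three conditions hold: $G|_{\mathcal V}$ is $C^2$ near it, its optimal policy is unique, and the passive agent converges in probability there.

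**Lemma 10.** *If two good flows $\nu^+,\nu^-$ lie in the interior of a segment on which $G$ is affine, then they have the same optimal policy.*

*Proof.* Put $D_\nu(\ell)=G(\nu)-\langle\nu,\ell\rangle$. For each $\ell\in\mathcal L$, this is a nonnegative affine function on the segment. So $D_{\nu^+}$ and $D_{\nu^-}$ are within a constant factor of each other, uniformly in $\ell$.

Let $\nu$ be either flow, and let $\ell^*$ be a maximizer in (4). For small $h$ parallel to $\mathcal V$,

$$\langle\nu+h,\ell\rangle\le G(\nu+h)\le\langle\nu+h,\ell^*\rangle+O(\|h\|^2).$$

Hence $\langle h,\ell-\ell^*\rangle\le D_\nu(\ell)+O(\|h\|^2)$. Also $\|\ell-\ell^*\|=O(1+D_\nu(\ell))$, since $\nu>0$ and scores are bounded above.

The empirical frequencies $\nu_t$ are within $O(1/t)$ of a point $\tilde\nu_t\in\mathcal V$, and $\sqrt t\,(\tilde\nu_t-\nu)$ is bounded in probability. Taking $h=\pm4(\tilde\nu_t-\nu)$ gives, uniformly in $\ell$ and with probability tending to one,

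$$\big|t\langle\nu_t-\nu,\ell-\ell^*\rangle\big|\le\tfrac t2D_\nu(\ell)+O_p(1).$$

Write $D=D_{\nu^+}(\ell_m)$. It follows that there is an integer $j\ge2$ such that, under both flows, the unnormalized log-density of the posterior lies between $-jtD-O_p(1)$ and $-tD/j+O_p(1)$. With $Z(s)=\int\exp(-sD)\,P(dm)$, every $f\ge0$ therefore satisfies

$$\int f\,P(dm|h_t)\ge\exp(-O_p(1))\,\frac{\int f\exp(-jtD)\,P(dm)}{Z(t/j)}.\tag{20}$$

Suppose that the optimal policies $\pi^+,\pi^-$ differ at $x$, and put $f(m)=P(\pi^+(x)|m,x)$. The posterior mean of $f$ tends to zero under $\nu^-$, and that of $1-f$ tends to zero under $\nu^+$. The fraction in (20) is deterministic, so it tends to zero for both $f$ and $1-f$. Adding the two fractions gives $Z(jt)/Z(t/j)\to0$.

Thus $Z$ decays faster than every power. But regularity, applied to a ball of radius $1/s$ around a maximizer for $\nu^+$, bounds $Z(s)$ below by a constant times $s^{-\alpha}$. This is a contradiction. ∎

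**Completion of the proof.** Suppose first that the slice has no crossing. Start with $I$ equal to the set of all rows and $k=0$. The manifold $\Sigma_I$ is nonempty, since all actions are tied when $T(\cdot|e)=\mu$ for all $e$. Apply Lemmas 7 and 8 a total of $K-S-1$ times, and then apply Lemma 9. This gives

$$d\ge(K-S-1)(S-3)+\frac{(S-1)(S-2)}2=K(S-3)-\frac{S(S-1)}2+4,$$

contrary to (5). So every slice has a crossing $X_0$.

Suppose next that almost every flow in the slice is good. By Fubini's theorem, the foliation of Lemma 5 has a leaf, arbitrarily close to $X_0$, on which almost every point is good. As $\gamma$ is a submersion along the leaves and $\gamma(X_0)=0$, this leaf has an open part where all gaps are positive and an open part where some gap is negative. The policy $\pi$ is optimal on the first part and suboptimal on the second. This contradicts Lemma 10.

Hence the flows that are not good have positive measure in every slice. Ties are null in every slice, and the points where $G|_{\mathcal V}$ is not $C^2$ are null in almost every slice. The set on which convergence fails is Borel, since the probability of each finite history is a polynomial in $(\beta,T)$. Integrating over $\mu$ shows that, for almost every $\beta$, convergence fails on a set of kernels of positive measure with unique optimal policies. ∎

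### A.3 Proof of Theorem 3

Identify $\mathbf 1^\perp$ with $\mathbb R^{S-1}$. A mode is $(U,c,b)$, where $U\in\mathbb R^{K\times(S-1)}$ has orthonormal columns and $c,b\in[0,1]^K$. The prior is uniform. The number of parameters is $K(S-1)-S(S-1)/2+2K$. For $e=(x,a)$ and $r\in[0,1]$, put

$$\ln P(r,x'|m,e)=U_e\cdot(\delta_x-\delta_{x'})+2c_e-\|c\|^2+2rb_e-\|b\|^2-C_0.$$

The constant $C_0$ is chosen so that the total mass is at most one, and the remainder is placed on rewards in $(1,2]$. The scores are polynomial on a compact parameter set, and the agent is regular.

Let $B$ be the matrix with rows $w_e(\delta_x-T(\cdot|e))$, and let $\bar b_e=w_er_e$. Then

$$\langle\nu,\ell_m\rangle=\operatorname{tr}(U^\top B)-\|c-w\|^2-\|b-\bar b\|^2+\text{const}.$$

The matrix $B$ has full column rank, because harmonic functions of a positive kernel are constant. By the singular value decomposition, the unique maximizer is

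$$m^*=\big(B(B^\top B)^{-1/2},\ w,\ \bar b\big).$$

For a deterministic policy $\pi$, let $z$ span the left kernel of the $S\times(S-1)$ submatrix $U_\pi$, and put $\rho_m(\pi)=(z\cdot b_\pi)/(z\cdot c_\pi)$. Put $\rho_m(\pi)=-\infty$ if that kernel is not a line or the denominator vanishes. Mode $m$ follows the first policy that maximizes $\rho_m$.

At $m^*$, the matrices $U_\pi$ and $B_\pi$ have the same left kernel. So $(z_ew_e)_{e\in\pi}$ is proportional to the stationary distribution of $\pi$, and $\rho_{m^*}(\pi)$ is the true average reward of $\pi$. By continuity, all modes near $m^*$ follow $\pi^*$.

Finally, the log-likelihood per step converges almost surely to $\langle\nu,\ell_m\rangle$, uniformly on the compact set of modes. The prior has full support, so the posterior probability of every neighborhood of $m^*$ tends to one. ∎
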